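\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Rm}{\operatorname{Rm}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{The Critical Exponent for Stability of Asymptotically Conical Metrics under the Ricci Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ricci flow is known to be stable at a linearly stable, integrable Ricci-flat metric whose end is asymptotic to a flat cone. In this paper, we allow the cone to be curved. The decay of Jacobi fields then determines a critical exponent $p_*\in[2,\infty]$. Under an integrability condition, we prove stability and convergence of the Ricci-DeTurck flow for small perturbations in $L^p\cap L^\infty$ with $2\le p<p_*$, subject to one further explicit bound on $p$ when square integrable Jacobi fields exist. The stability estimate fails for every $p>p_*$. No assumption on holonomy is made, and zero resonances are allowed. As applications, the Calabi hyperk\"ahler metric of dimension $n\ge8$ is stable for a finite $p\ge2$ exactly when $p<n/2$, and the three Bryant-Salamon $G_2$ metrics have critical exponent $7/3$.
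\end{abstract}

\noindent{\bf Keywords:} Ricci flow, Dynamical stability, Ricci-flat cone, Lichnerowicz operator

\section{Introduction}

A Ricci-flat metric is a rest point of the Ricci flow. On Euclidean space, diffusion removes every small perturbation that decays at infinity. On a curved conical end, there is a competing effect. Curvature of size $r^{-2}$ scales like the Laplacian, so it can amplify a perturbation on its way from infinity to the core, even when the linearized operator has no unstable spectrum. This paper asks how much decay is needed for diffusion to prevail.

Our starting point is the long time stability theorem of \citet[Section 3.3]{chen}. It concerns linearly nearly Euclidean manifolds, that is, manifolds with an asymptotically locally Euclidean (ALE) end. It asserts that linear stability and integrability imply stability under the Ricci-DeTurck flow for $L^2$ perturbations. The argument uses that the background is stationary and that the perturbation is also uniformly small, and we read the statement with these hypotheses. It is then the theorem of \citet{dk}.

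For closed manifolds, the corresponding result is due to \citet{sesum}. Euclidean space is treated by \citet{sss} and \citet{kl}. For integrable ALE metrics with a parallel spinor, \citet{kp} reach $L^p\cap L^\infty$ for $1<p<n$, with decay rates. \citet{sw} obtain this range with a decay condition on the kernel in place of the spinor, and also work in weighted H\"older spaces. \citet{do} approach ALE metrics through a {\L}ojasiewicz inequality. In all of these non-compact results the cone at infinity is flat, so curvature is a lower order term on the end. Linear stability of curved cones is studied by \citet{hhs}, who ask for a better understanding of the dynamics near non-compact Ricci-flat spaces, and by \citet{ks}.

In this paper, $(M^n,g_0)$ is a linearly stable Ricci-flat manifold asymptotic to a cone with an arbitrary smooth link. Let $L$ be its Lichnerowicz operator, let $a\in[0,\frac{n-2}2]$ be the exponent of the cone defined in (\ref{eq:a}), and put
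\[
p_*=\sup\{q\in[2,\infty):\ \ker_{L^q}L=\ker_{L^{q'}}L\},\qquad \tfrac1q+\tfrac1{q'}=1 .
\]
We obtain the following results.
\begin{enumerate}
\item Let $2\le p<p_*$, and let $p<n/(a+1)$ if $\ker_{L^2}L\neq0$. If $g_0$ is integrable of order greater than $n-n/p$, then every Ricci-DeTurck flow starting $L^p\cap L^\infty$-close to $g_0$ exists for all time, stays within a fixed multiple of its initial distance, and converges to a Ricci-flat metric (Theorem~\ref{thm:main}). For flat cones this gives back stability for $2\le p<n$.
\item This estimate fails for all $p>p_*$. For $p\ge n/a$, even Lyapunov stability fails (Theorem~\ref{thm:sharp}). If there are no Jacobi fields of finite energy, $g_0$ is therefore stable exactly for $p<n/a$.
\item We verify the hypotheses and compute $p_*$ for the Calabi hyperk\"ahler metrics and the Bryant-Salamon $G_2$ metrics (Section~\ref{sec:ex}).
\end{enumerate}

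Several ideas come from earlier work. Following the flow by a moving Ricci-flat metric is the approach of \citet{sesum}, \citet{dk} and \citet{kp}. Identity (\ref{eq:flux}) is a relative of the almost-orthogonality of \citet{sw}. The influence of zero energy solutions on $L^p$ bounds is familiar in linear theory \citep{ds,gh}, and decay thresholds for stability occur for the semilinear heat equation \citep{gnw}. The new difficulty is that Jacobi fields may decay too slowly to admit an orthogonal projection. We select the moving metric by a local condition instead. Our bound on its speed is then not integrable in time, and we compensate by H\"older estimates in time and the integration argument of \citet{young}.

\section{Ricci Flow}

\begin{definition}
A complete connected manifold $(M^n,g_0)$, $n\ge4$, is \emph{asymptotically conical} (AC) if the complement of a compact set is identified with $(r_0,\infty)\times\Sigma$, where $\Sigma$ is closed, so that $g_C=dr^2+r^2g_\Sigma$ satisfies $|\nabla^j(g_0-g_C)|=O(r^{-\tau_0-j})$ for some $\tau_0>0$ and all $j\ge0$, measured with $g_C$.
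\end{definition}

Throughout, $g_0$ is AC and Ricci-flat. Norms, derivatives and the $L^2$ pairing $(\cdot,\cdot)$ refer to $g_0$. Balls of radius $R$ have volume comparable to $R^n$. We fix a smooth function $\rho\ge1$ equal to $r$ near infinity, and write
\[
\|u\|_{p,\infty}=\|u\|_{L^p}+\|u\|_{L^\infty},\qquad \|u\|_{[\mu]}=\|u\|_{L^{n/\mu}},\qquad \jb{t}=1+t .
\]
Thus $\|\cdot\|_{[\mu]}$ is the Lebesgue norm that corresponds to the decay $\rho^{-\mu}$. The space $C^\infty_\mu$ consists of the tensors with $\sup\rho^{\mu+j}|\nabla^ju|<\infty$ for all $j$.

The Ricci-DeTurck flow is
\[
\partial_tg=-2\Ric(g)+\cL_{W(g)}g,\qquad W(g)^l=g^{ij}\big(\Gamma(g)^l_{ij}-\Gamma(g_0)^l_{ij}\big).
\]
It differs from the Ricci flow by diffeomorphisms. In terms of $h=g-g_0$ it reads
\begin{equation}\label{eq:flow}
\partial_th=\cR(h)=g^{ij}\nabla_i\nabla_jh+\Rm*h+\nabla h*\nabla h=-Lh+Q(h).
\end{equation}
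Here $L=\nabla^*\nabla-2\mathring{R}$ is the Lichnerowicz operator, and $*$ denotes contractions with coefficients depending smoothly on $h$. Put
\[
\rho_t=\min(\rho,\sqrt t),\qquad |u|_*=|u|+\rho_t|\nabla u|+\rho_t^2|\nabla^2u| .
\]
Since $\rho^2|\Rm|$ is bounded, Taylor's theorem gives, when $|h|_*$ and $|k|_*$ are small,
\begin{equation}\label{eq:taylor}
\begin{aligned}
|Q(h+k)-Q(h)|&\le C\rho_t^{-2}(|h|_*+|h+k|_*)|k|_*,\\
|\cR(h+k)-\cR(h)-D\cR_hk|&\le C\rho_t^{-2}|k|_*^2 .
\end{aligned}
\end{equation}

\subsection{Short Time Existence}

\begin{lemma}\label{lem:short}
Let $2\le p<\infty$. If $h(0)$ is continuous and $\|h(0)\|_{p,\infty}$ is small enough, then (\ref{eq:flow}) has a unique uniformly small solution on $[0,2]$. It is smooth for $t>0$, and $\|h(t)\|_{p,\infty}\le C\|h(0)\|_{p,\infty}$.
\end{lemma}
\begin{proof}
The statement for the $L^\infty$ norm is standard; see \citet{simon}, \citet{kl} and \citet[Section 3]{dk}. Test (\ref{eq:flow}) with $|h|^{p-2}h\,e^{-\operatorname{dist}(\cdot,y)}$. As $|h|$ is small, the gradient terms are absorbed, and $I_y=\int|h|^pe^{-\operatorname{dist}(\cdot,y)}$ satisfies $I_y'\le CI_y$. Integrating in $t$ and then in $y\in M$ gives the $L^p$ bound.
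\end{proof}

\subsection{Control of Derivatives}

\begin{lemma}\label{lem:int}
There is $\epsilon_0>0$ with the following property. If $h_1,h_2$ solve (\ref{eq:flow}) on $[t/2,t]$ with $|h_i|\le\epsilon_0$, and $0<R\le\rho_t(x)$, then
\[
R^j|\nabla^j(h_1-h_2)|(x,t)\le C_jR^{-n-2}\int_{t-R^2/2}^t\int_{B(x,R)}|h_1-h_2| .
\]
\end{lemma}
\begin{proof}
Rescale to $R=1$. On a ball of definite radius the background has bounded geometry, and the local estimates of \citet{simon} bound all derivatives of $h_1,h_2$ on a smaller cylinder. There $h_1-h_2$ solves a linear uniformly parabolic system with scalar principal part and smoothly bounded coefficients. The claim is the interior estimate for this system.
\end{proof}

In particular, a solution that is small in $L^p\cap L^\infty$ is, for $t>0$, continuously differentiable in time with values in $W^{2,p}\cap W^{2,\infty}$.

\section{Evolution of Asymptotically Conical Metrics under the Ricci Flow}

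\subsection{Analysis on Asymptotically Conical Metrics}

\begin{definition}
The metric $g_0$ is \emph{linearly stable} if $(Lu,u)\ge0$ for all $u\in C_c^\infty$. Solutions of $L\phi=0$ are called \emph{Jacobi fields}. With $m=\frac{n-2}2$, we write
\[
\cJ_\mu=\ker L\cap C^\infty_\mu,\qquad \cK=\bigcup_{\mu>m}\cJ_\mu,\qquad \cH=\ker_{L^2}L .
\]
\end{definition}

We assume linear stability from now on. The space $\cK$ consists of the decaying Jacobi fields of finite energy. It contains $\cH$, and its other elements are resonances.

In a radially parallel frame on the cone, the Lichnerowicz operator is $-\partial_r^2-\frac{n-1}r\partial_r+r^{-2}\Box$. The operator $\Box$ on $\Sigma$ is elliptic and self-adjoint, with eigenvalues $\lambda_0\le\lambda_1\le\cdots$. Linear stability passes to the cone by scaling, so the sharpness of Hardy's inequality gives $\lambda_0\ge-m^2$. Also $\lambda_0\le0$, because $\Box g_C=0$. The numbers $m\pm\sqrt{m^2+\lambda_i}$ are the \emph{exceptional rates}. We set
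\begin{equation}\label{eq:a}
a=m-\sqrt{m^2+\lambda_0}\in[0,m].
\end{equation}

We use the Fredholm theory of \citet{lm}; see \citet{marshall} for AC manifolds and H\"older spaces. The spaces $\cJ_\mu$ are finite dimensional, and constant on intervals without exceptional rates. For non-exceptional $\mu$, the operator $L$ is Fredholm from decay rate $\mu$ to decay rate $\mu+2$. Its index is $\dim\cJ_\mu-\dim\cJ_{n-2-\mu}$, and this drops whenever $\mu$ increases through an exceptional rate. In particular, for non-exceptional $\mu\in(0,n)$,
\begin{equation}\label{eq:fred}
\inf_{\phi\in\cJ_\mu}\|w-\phi\|_{[\mu]}\le C\|\rho^2Lw\|_{[\mu]},\qquad w\in C_c^\infty .
\end{equation}
By the same theory and the maximum principle, the rough Laplacian on functions or vector fields satisfies
\begin{equation}\label{eq:iso}
\Delta:C^\infty_\mu\to C^\infty_{\mu+2}\ \text{ is an isomorphism for }0<\mu<n-2 ,
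\end{equation}
and likewise in weighted H\"older spaces.

\begin{lemma}\label{lem:jac}
(i) $\cJ_\mu=\cK$ for $a<\mu<n-2-a$, and for all $\mu>m$ close to $m$.

(ii) $\cJ_\mu=\cJ_{n-\mu}=\cH$ for $n/p_*<\mu\le n/2$.

(iii) $p_*\le n/a$, with equality if $\cK=0$.
\end{lemma}
\begin{proof}
The intervals in (i) contain no exceptional rate. By elliptic estimates at scale $\rho$, we have $\cJ_\mu\subset\ker_{L^q}L\subset\cJ_{n/q}$ for $\mu>n/q$. The $L^q$ kernels therefore increase with $q$. For (ii), choose $q$ with $n/\mu<q<p_*$. Then
\[
\cJ_\mu\subset\ker_{L^q}L=\cH=\ker_{L^{q'}}L\subset\cJ_{n-\mu}\subset\cJ_\mu .
\]
If $\mu<a$ is non-exceptional, the index at $\mu$ exceeds the index at $n-2-\mu$, which is its negative. Hence $\dim\cJ_\mu>\dim\cJ_{n-2-\mu}\ge\dim\cJ_{n-\mu}$, and (ii) gives $p_*\le n/a$. If $\cK=0$, then $\cJ_\mu=0$ for all $\mu>a$, which gives equality.
\end{proof}

\begin{definition}\label{def:int}
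The metric $g_0$ is \emph{integrable of order} $\beta>n/2$ if $\cK\subset C^\infty_{\beta/2}$ and there is a smooth map $N$ from a neighbourhood of $0\in\cK$ to $C^\infty_\beta$, with $N(0)=0$ and $N'(0)=0$, such that
\[
g_s=g_0+h_s,\qquad h_s=s+N(s),
\]
satisfies $\Ric(g_s)=0$ and $W(g_s)=0$.
\end{definition}

The order measures the decay of the terms that are quadratic in $s$. The deformation $h_s$ itself need not be square integrable. The condition is empty when $\cK=0$, and it is inherited by smaller orders. Let $A_s=D\cR_{h_s}$, and let $A_s^*$ be its formal adjoint.

\begin{lemma}\label{lem:coker}
Let $g_0$ be integrable of order $\beta<n-1$. There are linear maps $B_s:\cK\to C^\infty_\beta$, smooth in $s$, such that $B_0=0$ and $A_s^*(\phi+B_s\phi)=0$ for all $\phi\in\cK$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coker}.
\end{proof}

\subsection{Decay of the Linearized Flow in the $L^p$-Norm}

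In this subsection and the next, we assume that
\begin{equation}\label{eq:H}\tag{H}
\begin{gathered}
2\le p<p_*,\qquad p<\frac n{a+1}\ \text{ if }\cH\ne0,\\
g_0\text{ is integrable of some order }\beta>n-\frac np .
\end{gathered}
\end{equation}
Put $\ell=n/p$, so that $a<\ell\le m+1$. If $\cK\neq0$, then $\ell>1$. This is part of (\ref{eq:H}) when $\cH\ne0$; otherwise $\cJ_\ell=0$, which forces $\ell>m$. So we may assume $\beta<n-1$ whenever $\cK\ne0$.

We now fix the exponents. Choose $b$ with
\[
\max(n/p_*,\ n-\beta,\ \ell-1)<b<\ell,\qquad b>a+1\ \text{ if }\cH\ne0 .
\]
For a small $\eta>0$, set
\[
c=\max(a,\ell-2)+\eta,\qquad d=\begin{cases}c+2+2\eta,&a<m,\\ c+2-2\eta,&a=m,\end{cases}
\]
\[
\kappa=\frac{\ell-b}2,\qquad\gamma=\frac{b-c}2,\qquad\omega=\gamma+\kappa=\frac{\ell-c}2 .
\]
We take $\eta$ so small that the following hold.
\begin{itemize}
\item $\eta<\kappa$, $\ 2\eta<\min(\ell,m)$, $\ c\le m+\eta$ and $\ell<d\le n-c$.
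\item $0<\gamma<\omega<1$ and $\gamma\ne\frac12$. If $\cH\ne0$, then $\gamma>\frac12$.
\item The rates $c$ and $n-d$ are non-exceptional, and $\cJ_c=\cJ_{n-d}=\cK$.
\end{itemize}
By Lemma~\ref{lem:jac}(i), $\cK$ lies in $L^{n/c}$, in $L^{n/(n-d)}$ and in $C^\infty_{n-2-c}$. If $a=m$, then (\ref{eq:H}) forces $\cH=0$, and we have $\omega+\kappa<1$.

Let $P$ be the orthogonal projection onto $\cH$. It is bounded on $L^p$ by Lemma~\ref{lem:jac}(ii). Put $S(t)=e^{-tL}(1-P)$. Choose a basis $\phi_i$ of $\cK$ and tensors $\zeta_i\in C_c^\infty$ with $(\phi_i,\zeta_j)=\delta_{ij}$, and define
\[
\pi u=\sum_i(u,\zeta_i)\phi_i,\qquad\pi^*f=\sum_i(f,\phi_i)\zeta_i .
\]
Thus $\pi$ is a projection onto $\cK$ that only sees a compact set. We use three spaces of sources. With $(\nu_0,\nu_1,\nu_2)=(\ell,d,n-b)$, let
\[
E_0=L^{n/\nu_0}\cap L^\infty,\quad E_1=\{f\in L^{n/\nu_1}\cap L^\infty:f\perp\cK\},\quad E_2=L^{n/\nu_2}\cap L^\infty .
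\]

\begin{lemma}\label{lem:lin}
Let $f\in E_i$ and $\mu\in\{b,\ell\}$. For $j=0$ and $t\ge0$, and for $j\in\{1,2\}$ and $t\ge1$,
\begin{align*}
\|L^jS(t)f\|_{[\mu]}&\le C\jb t^{-j-(\nu_i-\mu)/2}\|f\|_{E_i},\\
\|(1-\pi)L^jS(t)f\|_{[c]}&\le C\jb t^{-j-(\nu_i-c)/2}\|f\|_{E_i}.
\end{align*}
For $t\ge1$, the norm $\|f\|_{E_i}$ may be replaced by $\|f\|_{[\nu_i]}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lin}.
\end{proof}

\subsection{Long Time Stability in the $L^p$-Norm}

Let $h$ solve (\ref{eq:flow}) on $[0,T]$, $T\ge2$, and be small in $L^p\cap L^\infty$. By the inverse function theorem, the equation $s+\pi N(s)=\pi h(t)$ determines a small $s=s(t)\in\cK$. Put
\[
v=h-N(s),\qquad k=h-h_s .
\]
Then $s=\pi v$ and $k=(1-\pi)v$. Let $X=X(T)$ be the least number such that $\|h(t)\|_{p,\infty}\le X$ on $[0,T]$ and
\begin{equation}\label{eq:X}
\begin{gathered}
\|k(t)\|_{[c]}\le Xt^{-\omega},\qquad\|(1-P)v(t)\|_{[b]}\le Xt^{-\kappa},\\
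\|v(t)-v(t')\|_{[b]}\le Xt^{-\omega}\jb{t-t'}^\gamma
\end{gathered}
\end{equation}
whenever $\max(1,t/2)\le t'\le t\le T$. Below, $t$ and $t'$ always lie in this range. In the next three lemmas, $X$ is less than a small fixed constant, and $C$ does not depend on $T$.

\begin{lemma}\label{lem:point}
We have
\begin{gather}
|h|_*\le CX\rho_t^{-\ell},\qquad|s|\le CX,\qquad|h_s|_*\le CX\rho^{-\max(m,\beta/2)},\label{eq:p1}\\
|s(t)-s(t')|+\|h(t)-h(t')\|_{[b]}\le CXt^{-\omega}\jb{t-t'}^\gamma,\label{eq:p2}\\
|k|_*\le CXt^{-\omega}\rho_t^{-c},\qquad|\dot s|\le CXt^{-\omega}.\label{eq:p3}
\end{gather}
If $\cH=0$, then also $|h|_*+|h_s|_*\le CXt^{-\kappa}$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:int} with $h_2=0$ and H\"older's inequality. The rest of (\ref{eq:p1}) and (\ref{eq:p2}) follow from $s=\pi v$, $h=v+N(s)$ and Definition~\ref{def:int}. If $\cH=0$, then $\|h\|_{[b]}+|s|\le CXt^{-\kappa}$, and Lemma~\ref{lem:int} gives the last assertion.

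For $t\le2$, the bound on $k$ follows from (\ref{eq:p1}). For $t\ge2$, apply Lemma~\ref{lem:int} to $h$ and the stationary solution $h_{s(t)}$, with $R=\rho_t(x)$. For $t-R^2/2\le\tau\le t$, their difference is $k(t)+(h(\tau)-h(t))$. Its average size on $B(x,R)$ is at most
\[
CXt^{-\omega}(R^{-c}+R^{-b}R^{2\gamma})=2CXt^{-\omega}R^{-c}.
\]
Finally, $|\dot s|\le C|\pi\partial_th|$ and $\partial_th=\cR(h)-\cR(h_s)$, which gives the bound on $\dot s$.
\end{proof}

Fix a smooth cutoff $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $\chi=\chi_0(\rho/\sqrt t)$ and $F=Q(h)-Q(h_s)$. Since $\cR(h_s)=0$ and $Lk=Lv$, we have $\partial_th=-Lv+F$. Hence
\begin{equation}\label{eq:v}
\partial_tv+Lv=f=f_0+f_1+f_2,
\end{equation}
where
\[
f_0=(1-\chi)F,\qquad f_1=(1-\pi^*)(\chi F),\qquad f_2=\pi^*(\chi F)-\partial_tN(s).
\]
The term $f_0$ is integrable in time, and $f_1$ is orthogonal to $\cK$. For $f_2$ we rely on cancellation in its time integral.

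\begin{lemma}\label{lem:src}
Let $\vartheta=\max(\gamma,1-\omega)$. Then
\begin{gather}
\|f_0\|_{E_0}\le CX^2t^{-1-\kappa},\qquad\|f_1\|_{E_1}+\|f_2\|_{E_2}\le CX^2t^{-\omega},\label{eq:s1}\\
\Big\|\int_{t'}^tf_2\,d\tau\Big\|_{E_2}\le CX^2t^{-\omega}\jb{t-t'}^\vartheta.\label{eq:s2}
\end{gather}
If $a=m$, then also $\|f_1\|_{E_1}\le CX^2t^{-\omega-\kappa}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:src}.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $1\le t_0\le t\le T$. Let $G(\sigma)$, $0\le\sigma\le t-t_0$, be a strongly continuous family of operators from $E_0$ to a Banach space, strongly $C^1$ for $\sigma\ge1$. Suppose that
\[
\|G^{(j)}(\sigma)u\|\le\Lambda\jb\sigma^{-j-(\nu_i-c)/2}\|u\|_{E_i},\qquad i=0,1,2,
\]
for $j=0$, and for $j=1$ when $\sigma\ge1$. Then
\[
\Big\|\int_{t_0}^tG(t-\tau)f(\tau)\,d\tau\Big\|\le C\Lambda X^2t^{-\omega}.
\]
\end{lemma}
\begin{proof}
We omit the factor $C\Lambda X^2$. The term $f_0$ contributes $\int_1^t\jb{t-\tau}^{-\omega}\tau^{-1-\kappa}d\tau$. The term $f_1$ contributes
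\begin{equation}\label{eq:c1}
\int_1^t\jb{t-\tau}^{-1-\eta}\tau^{-\omega}d\tau\quad(a<m),\qquad
\int_1^t\jb{t-\tau}^{-1+\eta}\tau^{-\omega-\kappa}d\tau\quad(a=m).
\end{equation}
All three integrals are $O(t^{-\omega})$, because $\omega<1$ and $\eta<\kappa$, with $\omega+\kappa<1$ in the last case.

For $f_2$, the part $t-\tau\le1$ is covered by (\ref{eq:s1}). Cut the remaining interval at $t/2$, at the points $2^j\le t/2$, and at the points $t-2^j\ge t/2$. On each piece $I$, integration by parts bounds the integral by
\[
\Big(\sup_I\|G\|+|I|\sup_I\|G'\|\Big)\sup_{I'\subset I}\Big\|\int_{I'}f_2\Big\|_{E_2},
\]
where $I'$ runs over subintervals and the operator norms are taken on $E_2$. With $\alpha=(n-b-c)/2$, estimate (\ref{eq:s2}) gives the total
\begin{equation}\label{eq:c2}
t^{-\omega}\sum_{1\le2^j\le t}2^{j(\vartheta-\alpha)}+t^{-\alpha}\sum_{1\le2^j\le t}2^{j(\vartheta-\omega)} .
\end{equation}
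Now $\alpha-\omega=(n-b-\ell)/2>0$ and $\alpha-(1-\omega)=m-c+\kappa\ge\kappa-\eta>0$. So $\alpha>\max(\omega,\vartheta)$, and (\ref{eq:c2}) is $O(t^{-\omega})$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(M^n,g_0)$ be a linearly stable AC Ricci-flat manifold, and let $2\le p<p_*$. Assume that $g_0$ is integrable of some order greater than $n-n/p$. If $\cH\ne0$, assume also that $p<n/(a+1)$. Then there are $\delta_0,\kappa,C>0$ with the following property. For every continuous metric $g(0)$ with $\delta=\|g(0)-g_0\|_{p,\infty}\le\delta_0$, the Ricci-DeTurck flow exists for all time and
\begin{equation}\label{eq:main}
\sup_{t\ge0}\|g(t)-g_0\|_{p,\infty}\le C\|g(0)-g_0\|_{p,\infty}.
\end{equation}
Moreover, $g(t)$ converges in $L^p$ to a Ricci-flat metric $g_\infty=g_{s_\infty}$ with $s_\infty\in\cH$, and
\[
\|\nabla^j(g(t)-g_\infty)\|_{L^\infty}\le C_j\delta\,t^{-\kappa},\qquad t\ge1,\ j\ge0 .
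\]
In particular, $g_\infty=g_0$ if $\cH=0$.
\end{theorem}
\begin{proof}
We first show that $X\le CA$, where $A=\delta+X^2$, as long as $X$ is small. Lemma~\ref{lem:short} gives $X(2)+\|v(1)\|_{E_0}\le C\delta$. By (\ref{eq:v}),
\begin{equation}\label{eq:duh}
(1-P)v(t)=S(t-1)v(1)+\int_1^tS(t-\tau)f(\tau)\,d\tau .
\end{equation}
By Lemma~\ref{lem:lin}, the following families satisfy the hypothesis of Lemma~\ref{lem:conv}:
\[
\begin{array}{l|l|l}
G(\sigma)&\text{target}&\Lambda\\ \hline
(1-\pi)S(\sigma)&L^{n/c}&C\\
S(\sigma)&L^p&Ct^\omega\\
S(\sigma)&L^{n/b}&C\jb{t-t_0}^\gamma\\
S(\sigma+D)-S(\sigma),\ D\ge0&L^{n/b}&C\jb D^\gamma
\end{array}
\]
In the last row, we estimate the two terms separately if $\jb\sigma\le2\jb D$. Otherwise we integrate $S'=-LS$ and use $D\jb\sigma^{\gamma-1}\le\jb D^\gamma$. When $t_0=1$, each family also satisfies $\|G(t-1)v(1)\|\le C\Lambda\delta t^{-\omega}$.

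Since $\cH\subset\cK$, we have $k=(1-\pi)(1-P)v$. The first three rows therefore give
\[
\|k(t)\|_{[c]}\le CAt^{-\omega},\qquad\|(1-P)v(t)\|_{L^p}\le CA,\qquad\|(1-P)v(t)\|_{[b]}\le CAt^{-\kappa}.
\]
Next, subtract (\ref{eq:duh}) at time $t'$ from (\ref{eq:duh}) at time $t$, and put $D=t-t'$. The third row on $[t',t]$ and the fourth row on $[1,t']$ give
\[
\|(1-P)(v(t)-v(t'))\|_{[b]}\le CAt^{-\omega}\jb D^\gamma .
\]

If $\cH\ne0$, then $\gamma>\frac12$, so $\vartheta=\gamma$. As $Pf_1=0$, equation (\ref{eq:v}) and Lemma~\ref{lem:src} yield
\[
|Pv(t)-Pv(t')|\le CX^2\big(Dt^{-1-\kappa}+t^{-\omega}\jb D^\gamma\big)\le CX^2t^{-\omega}\jb D^\gamma\le CX^2t^{-\kappa}.
\]
Summing over dyadic times gives $|Pv(t)|\le CA$. Thus $\|v\|_{L^p}\le CA$ in all cases, and so $h=v+N(\pi v)$ satisfies $\|h\|_{L^p}\le CA$. Lemma~\ref{lem:int} with $R=1$ gives $\|h\|_{L^\infty}\le CA$. We have proved that
\[
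X(T)\le C_0\big(\delta+X(T)^2\big)
\]
whenever $X(T)$ is small. We may take $C_0$ so large that $X(2)\le C_0\delta$. The function $X(T)$ is continuous, so for small $\delta_0$ it never exceeds $2C_0\delta$. Lemma~\ref{lem:short} then continues the flow for all time, and (\ref{eq:main}) follows.

The dyadic sum also shows that $Pv(t)$ tends to some $s_\infty\in\cH$, with $\|v(t)-s_\infty\|_{[b]}\le C\delta t^{-\kappa}$. Hence $|s(t)-s_\infty|+\|h(t)-h_{s_\infty}\|_{[b]}\le C\delta t^{-\kappa}$, and Lemma~\ref{lem:int} gives the rate for all derivatives.

It remains to show that (\ref{eq:duh}) tends to zero in $L^p$. By Lemma~\ref{lem:lin}, $S(t)$ is uniformly bounded on $L^p$ and tends to zero on the dense subspace $E_2$. This handles $v(1)$ and, by dominated convergence, $f_0$. The contributions of $f_1$ and $f_2$ are bounded by (\ref{eq:c1}) with an extra factor $\jb{t-\tau}^\omega$, and by (\ref{eq:c2}) with $\alpha-\omega$ in place of $\alpha$. These tend to zero, because $0<\eta<\kappa$ and $\alpha>\max(\omega,\vartheta)$.
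\end{proof}

{\bf Remark.} For an ALE metric, $a=0$ and $\cJ_\mu=\cH$ for $0<\mu\le n-1$, so $p_*\ge n$. Integrability in the usual sense does not depend on the weight in $(1,n-1]$. These facts rest on the decay theorem of \citet{dk}; see \citet[Proposition 3.13 and Lemma 3.16]{sw}. The Lyapunov-Schmidt parametrization of the stationary metrics then gives integrability of every order below $n-1$. Thus Theorem~\ref{thm:main} contains the $L^2$ theorem discussed in the introduction, as well as its known extension to $2\le p<n$. Our convergence rate in this case is weaker than that of \citet{kp}.

\subsection{Loss of Stability beyond the Critical Exponent}

The negative results need no integrability.

\begin{theorem}\label{thm:sharp}
Let $(M^n,g_0)$ be a linearly stable AC Ricci-flat manifold, and let $2\le p<\infty$.

(i) If $p>p_*$, there are no constants $\delta_0,C$ such that all smooth compactly supported perturbations of norm at most $\delta_0$ generate global flows satisfying (\ref{eq:main}).

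(ii) If $a>0$ and $p\ge n/a$, there is $\epsilon_0>0$ with the following property. For all $\delta,\Lambda>0$, some $h(0)\in C_c^\infty$ with $\|h(0)\|_{p,\infty}<\delta$ generates a flow that leaves the set $\{\|h\|_{L^\infty}\le\epsilon_0,\ \|h\|_{L^p}\le\Lambda\}$ in finite time.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Call $g_0$ \emph{stable in} $L^p\cap L^\infty$ if, for every $\epsilon>0$, all Ricci-DeTurck flows starting close enough to $g_0$ in this norm exist for all time and stay $\epsilon$-close.

\begin{corollary}\label{cor:iff}
Let $g_0$ be linearly stable with $\cK=0$, and let $2\le p<\infty$. Then $g_0$ is stable in $L^p\cap L^\infty$ if and only if $ap<n$.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:jac}(iii), Theorem~\ref{thm:main} and Theorem~\ref{thm:sharp}(ii).
\end{proof}

\section{Critical Exponents of Metrics with Special Holonomy}\label{sec:ex}

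We now apply the results to metrics with curved cones. Special holonomy enters only in the computation of the Jacobi fields.

\subsection{The Calabi Metrics}

\begin{corollary}\label{cor:calabi}
Let $n\in\{8,12,16,\dots\}$, and let $g_0$ be the hyperk\"ahler metric of \citet{calabi} on $T^*\mathbb{CP}^{n/4}$. For $2\le p<\infty$, it is stable in $L^p\cap L^\infty$ if and only if $p<n/2$. In that range, all nearby flows converge to $g_0$.
\end{corollary}
\begin{proof}
Appendix~\ref{app:calabi} shows that $g_0$ is linearly stable with $a=2$ and $\cK=0$.
\end{proof}

\subsection{The Bryant-Salamon Metrics}

\begin{corollary}\label{cor:bs}
Let $g_0$ be one of the $G_2$ metrics of \citet{bs} on $S^3\times\mathbb R^4$, $\Lambda^2_-S^4$ or $\Lambda^2_-\mathbb{CP}^2$. The conclusions of Theorem~\ref{thm:main} hold for $2\le p<7/3$, and (\ref{eq:main}) fails for $7/3<p<\infty$.
\end{corollary}
\begin{proof}
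Appendix~\ref{app:bs} shows that $g_0$ is linearly stable and integrable of order $4$, with $p_*=7/3$. On $S^3\times\mathbb R^4$, we have $\cH=0$, and $\cK$ is spanned by a resonance. In the other two cases, $\cK=\cH$ is a line and $a=1$. If $p<7/3$, then $4>7-7/p$ and $p<7/2$, so (\ref{eq:H}) holds.
\end{proof}

\section{Conclusion}

We have extended dynamical stability from flat cones to curved Ricci-flat cones. If $\cH=0$, or if $p_*\le n/(a+1)$, the range $p<p_*$ for estimate (\ref{eq:main}) is optimal up to its endpoint. If $\cK=0$, the stable exponents $p\ge2$ are determined completely.

Some cases are not settled here. Theorem~\ref{thm:main} says nothing when $p_*=2$, or when $a=m$ and $\cH\ne0$. We do not claim that the bound $p<n/(a+1)$ is necessary. For $p_*<p<n/a$, we disprove (\ref{eq:main}) but not Lyapunov stability. Finally, the negative results concern the Ricci-DeTurck flow with background $g_0$, and not stability modulo all diffeomorphisms.

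\appendix

\section{Proofs for the Linearized Flow}

\subsection{Proof for Lemma~\ref{lem:coker}}\label{app:coker}

Let $L_s$, $\Delta_s$ and $\mathfrak b_s=\operatorname{div}-\frac12\nabla\operatorname{tr}$ be the operators of $g_s$. We use the standard identities
\[
2D\Ric_{g_s}u=L_su+\cL_{\mathfrak b_su}g_s,\qquad
DW_{g_s}u=\mathfrak b_su+u*(\Gamma(g_s)-\Gamma(g_0)),
\]
and $\mathfrak b_s(\cL_Zg_s)=\Delta_sZ$. In particular, $A_su+L_su$ is a Lie derivative of $g_s$ along a vector field that vanishes where $u$ does.

Let $\psi=\phi+N'(s)\phi\in C^\infty_{\beta/2}$. Differentiating the equations of $g_s$ gives $D\Ric_{g_s}\psi=0$ and $DW_{g_s}\psi=0$. Hence $\mathfrak b_s\psi$ lies in $C^\infty_{\beta+1}$ and vanishes at $s=0$. By (\ref{eq:iso}) for $g_s$, there is $Z\in C^\infty_{\beta-1}$, smooth in $s$, with $\Delta_sZ=-\mathfrak b_s\psi$.

The tensor $\theta=\psi+\cL_Zg_s$ satisfies $\mathfrak b_s\theta=0$ and $D\Ric_{g_s}\theta=0$, so $L_s\theta=0$. Its trace is harmonic and decays, hence vanishes. Thus $\theta$ is divergence free, and
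\[
\int\langle A_su,\theta\rangle_{g_s}\,dV_{g_s}=0\qquad\text{for all }u\in C_c^\infty .
\]
Define $B_s\phi$ by the pointwise identity $\langle\cdot,\phi+B_s\phi\rangle_{g_0}dV_{g_0}=\langle\cdot,\theta\rangle_{g_s}dV_{g_s}$. Then $B_s\phi=N'(s)\phi+\cL_Zg_s+h_s*\theta$ has the stated properties. \qed

\subsection{Proof for Lemma~\ref{lem:lin}}\label{app:lin}

The curvature is bounded, so Kato's inequality shows that $e^{-tL}$ is bounded on every Lebesgue space for $t\le1$. Each $E_i$ embeds in $L^p\cap L^\infty$. This settles $t\le1$.

{\bf Step 1: bounds at the scale $\sqrt t$.} Let $t\ge\frac12$, $R=\sqrt{2t}$, $\nu\in[\ell,n/2]$ and $z=n/\nu\ge2$. Take $f\in C_c^\infty$ with $\|f\|_{[\nu]}=R^\nu$, and put $u_j=R^{2j}L^jS(t)f$ for all $j\ge0$. Since $L\ge0$, finite propagation speed \citep{cgt} gives the Davies-Gaffney estimates
\[
\|1_U(tL)^je^{-tL}1_V\|_{L^2\to L^2}\le C_j\exp\big(-\operatorname{dist}(U,V)^2/C_jt\big).
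\]
We sum these over balls, in the manner of \citet{bk}. Cover $M$ by balls $U_i$ of radius $R$ centred on a maximal $R$-separated set. By H\"older's inequality, the sequence $\|f\|_{L^2(U_i)}$ has $\ell^z$ norm at most $CR^{n/2}$. Also $\|Pf\|_{L^2}\le CR^\nu\le CR^{n/2}$, because $\cH\subset L^{z'}$. Schur's test gives
\[
\Big(\sum_i\|u_j\|_{L^2(U_i)}^z\Big)^{1/z}\le C_jR^{n/2}.
\]
Now use $Lu_j=R^{-2}u_{j+1}$ and iterate the local elliptic estimates at the scale $\min(\rho,R)$. We obtain
\begin{equation}\label{eq:ext}
|u_j|+R|\nabla u_j|\le C_j\ \text{ on }\{\rho\ge R\},\qquad\|1_{\{\rho\ge R\}}u_j\|_{[\mu]}\le C_jR^\mu\quad(0<\mu\le\nu),
\end{equation}
and, with $\mu_0=n/2$,
\begin{equation}\label{eq:in}
|u_j|\le C_j(R/\rho)^{\mu_0}\ \text{ on }\{\rho\le2R\},\quad\text{for all }j\ge0 .
\end{equation}

{\bf Step 2: lowering $\mu_0$.} Fix a non-exceptional $b_0\in(n/p_*,b)$, and write $\chi_R=\chi_0(\rho/R)$. Suppose that (\ref{eq:in}) holds for some $\mu_0$. Let $\mu\in(0,n/2]$ be non-exceptional with $\mu>\mu_0-2$. Then $|\rho^2L(\chi_Ru_j)|\le C_j(R/\rho)^{\mu_0-2}$ on its support. By (\ref{eq:fred}), there are $\psi_j\in\cJ_\mu$ with
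\begin{equation}\label{eq:approx}
\|\chi_Ru_j-\psi_j\|_{[\mu]}\le C_jR^\mu .
\end{equation}
Suppose also that $\mu\ge b_0$, so that $\psi_j\in\cH$. Every unit vector $\psi\in\cH$ is orthogonal to $u_j$. By Lemma~\ref{lem:jac}(ii), it is $O(\rho^{b_0-n})$ and lies in $L^{n/(n-\mu)}$. Therefore (\ref{eq:ext}) gives
\[
|(\chi_Ru_j,\psi)|=|((1-\chi_R)u_j,\psi)|\le C_jR^\nu\|1_{\{\rho\ge R\}}\psi\|_{[n-\nu]}\le C_jR^{b_0}.
\]
Together with (\ref{eq:approx}), this gives $|\psi_j|\le C_jR^\mu$, and so $\|\chi_Ru_j\|_{[\mu]}\le C_jR^\mu$ for all $j$. Local elliptic estimates now give (\ref{eq:in}) with $\mu$ in place of $\mu_0$. After finitely many steps, (\ref{eq:in}) holds with $\mu_0=b_0$.

{\bf Step 3: sources with $\nu\le n/2$.} Integrate (\ref{eq:in}) with $\mu_0=b_0$ and add (\ref{eq:ext}). This gives $\|u_j\|_{[\mu]}\le C_jR^\mu$ for $\mu\in\{b,\ell\}$. Next let $\mu\in\{c,n-d\}$ with $\mu\le\nu$. Then $\mu\ge c>b_0-2$, so (\ref{eq:approx}) holds with $\psi_j\in\cK$. Add (\ref{eq:ext}) and apply $1-\pi$, which is bounded on $L^{n/\mu}$ and annihilates $\cK$. We obtain $\|(1-\pi)u_j\|_{[\mu]}\le C_jR^\mu$. By density, the lemma follows for $E_0$, and for $E_1$ when $d\le n/2$.

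{\bf Step 4: duality.} Take adjoints in Step 3 with $\nu=n/2$ and $j=0$. The cases $\mu=b$ and $\mu=n-d$ give
\[
\|S(t)f\|_{L^2}\le Ct^{-(\nu_i-n/2)/2}\|f\|_{[\nu_i]}
\]
for $f\in E_2$, and for $f\in E_1$ when $d>n/2$. In the second case we used $f=(1-\pi^*)f$. Now write $L^jS(t)=L^jS(t/2)S(t/2)$ and apply Step 3 with $\nu=n/2$ to the left factor. \qed

\section{Proof for Lemma~\ref{lem:src}}\label{app:src}

Write $K=Xt^{-\omega}$ and $D=t-t'\le t/2$.

{\bf Step 1: bounds at a fixed time.} Lemma~\ref{lem:int} with $R=\sqrt t$, followed by Jensen's inequality and Fubini's theorem, shows that the $L^p$ norm of $|h|_*$ on $\{\rho\ge\sqrt t\}$ is at most $CX$. On this set, (\ref{eq:taylor}) and (\ref{eq:p1}) give
\[
|F|\le|Q(h)|+|Q(h_s)|\le Ct^{-1}\big(Xt^{-\ell/2}|h|_*+X^2\rho^{-\beta}\big).
\]
Since $\ell>2\kappa$ and $\beta>n-b\ge\ell+2\kappa$, the bound on $f_0$ follows.

On the support of $\chi$, the functions $\rho_t$ and $\rho$ are comparable. By (\ref{eq:taylor}) and Lemma~\ref{lem:point},
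\[
|\chi F|\le CXK\rho^{-2-c-\min(\ell,m)}.
\]
Thus $\chi F$ has norm at most $CXK$ in $L^{n/d}\cap L^\infty$, and $\pi^*$ is bounded on this space. Also $\|N'(s)\dot s\|_{E_2}\le CXK$. This proves (\ref{eq:s1}). If $a=m$, then $\cH=0$, and we also have $|\chi F|\le CXKt^{-\kappa}\rho^{-2-c}$. As $d<c+2$ in this case, the improved bound on $f_1$ follows.

{\bf Step 2: the component along $\cK$.} By (\ref{eq:p2}) and $N'(0)=0$,
\[
\|N(s(t))-N(s(t'))\|_{E_2}\le CXK\jb D^\gamma .
\]
To prove (\ref{eq:s2}), it remains to bound the time integral of $(\chi F,\phi)$ for fixed $\phi\in\cK$. Put $\theta=\phi+B_s\phi$ and $Y=\chi B_s\phi$. We have two expressions for the velocity,
\[
\partial_th=-Lk+F=A_sk+Q_s(k),\qquad|Q_s(k)|\le C\rho_t^{-2}|k|_*^2 .
\]
Pair the first with $\chi\phi$ and the second with $\chi\theta$, and subtract:
\begin{equation}\label{eq:flux}
(\chi F,\phi)=-(\partial_th,Y)+\big(k,\,L(\chi\phi)+A_s^*(\chi\theta)\big)+(Q_s(k),\chi\theta).
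\end{equation}

By Lemma~\ref{lem:coker}, $L(\chi\phi)+A_s^*(\chi\theta)$ is supported in $\{\sqrt t\le\rho\le2\sqrt t\}$. It equals $(L+A_s^*)(\chi\phi)+A_s^*Y$, which is $O(X\rho^{-\beta-2})$ because $h_s,\phi\in C^\infty_{\beta/2}$. By (\ref{eq:p3}) and $\beta>n-b$, the second term of (\ref{eq:flux}) is at most $CXKt^{(n-c-\beta-2)/2}\le CXKt^{\gamma-1}$. Its time integral is at most $CXK\jb D^\gamma$.

Next, $\theta=O(\rho^{2+c-n})$, because $\cK\subset C^\infty_{n-2-c}$ and $\beta>n-2-c$. The third term of (\ref{eq:flux}) is therefore at most $CK^2\int\rho^{-n-c}\le CK^2$. Its time integral is at most $CK^2D$.

{\bf Step 3: the first term of (\ref{eq:flux}).} We follow the bisection argument for the Young integral. For times in $[t',t]$, Lemma~\ref{lem:point} and $|\partial_t\chi|\le C/t$ give
\[
\|Y\|_{[n-b]}\le CX,\qquad\|\dot Y\|_{[n-b]}\le CK,
\]
\[
\|Y(\tau)-Y(\tau')\|_{[n-b]}\le C\big(K\jb{|\tau-\tau'|}^\gamma+X|\tau-\tau'|/t\big).
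\]
For $I=[\tau_1,\tau_2]\subset[t',t]$, put
\[
\mathcal D(I)=\int_I\big(\partial_\tau h,\,Y(\tau)-Y(\tau_1)\big)\,d\tau=\int_I\big(h(\tau_2)-h(\tau),\,\dot Y\big)\,d\tau .
\]
If $|I|\le1$, the second expression and (\ref{eq:p2}) give $|\mathcal D(I)|\le CK^2$. If $|I|>1$, let $I_\pm$ be its halves and $\bar\tau$ its midpoint. Then
\[
\mathcal D(I)-\mathcal D(I_-)-\mathcal D(I_+)=\big(h(\tau_2)-h(\bar\tau),\,Y(\bar\tau)-Y(\tau_1)\big),
\]
which is at most $C(K^2|I|^{2\gamma}+XK|I|^{1+\gamma}/t)$ in absolute value. Bisect $[t',t]$ until all lengths are at most $1$. A generation of length $|I|$ has $D/|I|$ members. Since $\gamma\ne\frac12$, summing over the generations gives
\[
|\mathcal D([t',t])|\le C\big(K^2\jb D+K^2\jb D^{2\gamma}+XK\jb D^\gamma\big).
\]
The integral of $(\partial_\tau h,Y)$ differs from $\mathcal D([t',t])$ by $(h(t)-h(t'),Y(t'))=O(XK\jb D^\gamma)$.

Finally, $K\le CX\jb D^{-\omega}$ and $\gamma<\omega$. So every term found in Steps 2 and 3 is at most $CXK\jb D^\vartheta$, which proves (\ref{eq:s2}). \qed

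\section{Proof for Theorem~\ref{thm:sharp}}\label{app:sharp}

Both parts use the same passage to the linear equation. Let $h_i=\epsilon_iH_i$ be global solutions with $|h_i|\le\epsilon_0$ and $\epsilon_i\to0$, over Ricci-flat backgrounds that converge locally smoothly. Suppose that $H_i(0)=H_0\in C_c^\infty$ and $\|H_i(t)\|_{L^p}\le\Lambda$. Testing (\ref{eq:flow}) with $h_i$ times a cutoff bounds $\nabla H_i$ in $L^2$ on compact subsets of space-time, up to $t=0$. Since
\[
Q(h)=\nabla(h*\nabla h)+\nabla h*\nabla h+\Rm*h*h,
\]
the terms $Q(h_i)/\epsilon_i$ tend to zero against test tensors. A subsequence of $H_i$ thus converges weakly to a solution $H$ of $\partial_tH+LH=0$ on the limit background, with $H(0)=H_0$ and $\|H(t)\|_{L^p}\le\Lambda$. By linear regularity, $H$ is smooth up to $t=0$.

{\bf Part (i).} Suppose that (\ref{eq:main}) holds, and apply it to the data $\epsilon_if$ with $f\in C_c^\infty$. The limit $H$ is bounded, so it equals $e^{-tL}f$. Hence
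\begin{equation}\label{eq:linb}
\|e^{-tL}f\|_{L^p}\le C\|f\|_{p,\infty},\qquad t\ge0 .
\end{equation}
By density, this holds for all continuous $f\in L^p$ that tend to zero at infinity. For compactly supported $f$, we have $e^{-tL}f\to Pf$ in $L^2$, so $\|Pf\|_{L^p}\le C\|f\|_{p,\infty}$ by Fatou's lemma.

Let $\psi\in\cH$, and take $f=\chi_R|\psi|^{p'-2}\psi$. Then $I=\int\chi_R|\psi|^{p'}=(Pf,\psi)$ satisfies $I\le C(I^{1/p}+1)$, uniformly in $R$. So $\cH\subset L^{p'}$.

Let $\phi\in\ker_{L^p}L$. It tends to zero at infinity, and $e^{-tL}\phi=\phi$. Apply (\ref{eq:linb}) to $(1-\chi_R)\phi$ and let $t\to\infty$. We find that $\|\phi-P(\chi_R\phi)\|_{L^p}\to0$ as $R\to\infty$, so $\phi\in\cH$. Thus $\ker_{L^p}L=\ker_{L^{p'}}L$, and $p\le p_*$.

{\bf Part (ii).} Put $\ell=n/p\le a$. Let $E$ be an $L^2(\Sigma)$-normalized eigentensor of $\Box$ for $\lambda_0$. On the cone, put $H_0=r^{-a}U_0(r)E$, where $0\le U_0\in C_c^\infty(1,2)$ is not zero and $\|H_0\|_{L^p}<\delta/2$. Let $\iota_R(r,y)=(Rr,y)$ be the dilation into the end of $M$. Define $h_R(0)$ by $R^{-2}\iota_R^*h_R(0)=R^{-\ell}H_0$. Then $\|h_R(0)\|_{p,\infty}<\delta$ for large $R$.

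Suppose that none of these flows leaves the set in the statement. They are then global. The rescaled flows $R^{-2}\iota_R^*h_R(R^2t)$ satisfy the assumptions above, with $\epsilon_R=R^{-\ell}$ and backgrounds $R^{-2}\iota_R^*g_0\to g_C$. We obtain a linear solution $H$ on the cone without its tip. The function $U=r^a\int_\Sigma\langle H,E\rangle$ satisfies
\begin{equation}\label{eq:bessel}
U_t=U_{rr}+\frac{n-2a-1}rU_r,\qquad U(\cdot,0)=U_0,\qquad\int_0^\infty|U(r,t)|^pr^{n-1-ap}\,dr<\infty .
\end{equation}
Away from the support of $H_0$, extend $H$ by zero to negative times. Interior estimates at scale $r$ then give $|H|\le Cr^{-\ell}$ on bounded time intervals. Hence $|U|\le Cr^{a-\ell}$, so $U$ is bounded near $r=0$ and grows at most polynomially.

Equation (\ref{eq:bessel}) is the radial heat equation in dimension $n-2a\ge2$. It has a stationary solution that tends to $+\infty$ at $r=0$, namely $r^{2+2a-n}$, or $-\log r$ when $n-2a=2$. With this as a barrier near the origin, the maximum principle shows that $U$ is the solution given by the Bessel heat kernel. That solution is continuous and positive at $r=0$ for $t>0$. Since $ap\ge n$, the integral in (\ref{eq:bessel}) diverges, a contradiction. \qed

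\section{Proofs for the Examples}

We use two standard facts. First, a parallel bundle map from symmetric tensors to forms intertwines $L$ with the Hodge Laplacian. A parallel isometric embedding into forms therefore implies linear stability. Second, a harmonic form in $C^\infty_\mu$ with $\mu>m$ is closed and coclosed, by integration by parts.

\subsection{Proof for Corollary~\ref{cor:calabi}}\label{app:calabi}

The Calabi metric is AC with a hyperk\"ahler cone, whose link is the unit cotangent bundle of $\mathbb{CP}^{n/4}$; see the explicit formula in \citet{cglp}. For $n\ge8$, we have $H^2(\Sigma)=\mathbb R$ and $H^2_c(M)=0$. The complexified tangent representation of $Sp(n/4)$ is $V\oplus V$, and
\[
S^2(V\oplus V)=3S^2V\oplus\Lambda^2V,\qquad\Lambda^2(V\oplus V)=S^2V\oplus3\Lambda^2V .
\]
So each of the bundles of symmetric tensors and of $2$-forms has a parallel embedding into three copies of the other, both on $M$ and on the cone. It follows that $g_0$ is linearly stable, and that $L$ has the same exceptional rates as the Hodge Laplacian on $2$-forms.

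By \citet{cheeger} (see also \citealp[Section 2]{gs}), these rates are $m\pm\nu$, where $\nu$ has one of the forms
\[
\sqrt{(m-2)^2+\lambda},\qquad\sqrt{m^2+\lambda},\qquad\sqrt{(m-1)^2+\lambda}\pm1 .
\]
Here $\lambda\ge0$ runs over the Hodge eigenvalues of $\Sigma$ on coclosed $2$-forms, closed $1$-forms and coexact $1$-forms, respectively. Since $H^2(\Sigma)\ne0$, the least $\nu$ is $m-2$. Thus $a=2$.

An element of $\cK$ gives closed and coclosed $2$-forms $\xi\in C^\infty_\mu$, with $3\le m<\mu<n$. Radial integration from infinity gives a primitive of $\xi$ on the end, with decay rate $\mu-1$. As $H^2_c(M)=0$, we get $\xi=d\sigma$ globally, with $\sigma\in C^\infty_{\mu-1}$. By (\ref{eq:iso}), we may make $\sigma$ coclosed by adding an exact form with the same decay. Then $\sigma$ is a decaying harmonic $1$-form, and it vanishes by the Bochner formula and the maximum principle. Hence $\cK=0$. \qed

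\subsection{Proof for Corollary~\ref{cor:bs}}\label{app:bs}

Here $n=7$ and $m=5/2$. The $G_2$ structure gives a parallel embedding of symmetric tensors into $3$-forms, so $g_0$ is linearly stable. The links are the homogeneous nearly K\"ahler manifolds $S^3\times S^3$, $\mathbb{CP}^3$ and $SU(3)/T^2$. Put $\nu=3$ in the first case and $\nu=4$ in the other two.

{\bf Exceptional rates.} \citet[Theorem 1.1]{ks} list the exceptional rates in terms of the spectrum of the link. By the Lichnerowicz bounds for functions and coclosed $1$-forms, the only rates of their list in $(1,4)$ are those of the form $\frac52\pm\sqrt{\frac{25}4+\lambda}$, where $\lambda$ is an eigenvalue of $\nabla^*\nabla-2\mathring R$ on transverse traceless tensors of $\Sigma$. By \citet[Theorem 1.1 and Lemma 3.2]{schwahn}, the only negative eigenvalue of this kind is $-6$ on $S^3\times S^3$, and $-4$ on the other two links. In the first case, the rates in $(1,4)$ are therefore $2$ and $3$, and $a=2$. In the other cases there are none, and $a=1$.

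{\bf The bound $\dim\cK\le1$.} On an AC $7$-manifold, the space of $L^2$ harmonic $3$-forms is isomorphic to $H^3_c(M)$ \citep[Theorem 1A]{hhm}. If $\nu=4$, then $\cK\subset L^2$ by Lemma~\ref{lem:jac}(i), and $H^3_c(M)=\mathbb R$. This gives the bound.

If $\nu=3$, an element of $\cK$ is a homogeneous Jacobi field of rate $3$ on the cone plus a faster decaying term \citep{lm}. Its $3$-form $\xi$ has leading term $\xi_3+r^{-1}dr\wedge\xi_2$, with forms $\xi_2,\xi_3$ on $\Sigma$. This term is closed and coclosed on the cone, which gives $d\xi_3=0$, $d\xi_2=0$ and $\xi_2=\pm d^*\xi_3$. So $\xi_2=0$, and $\xi_3$ is the harmonic representative of the restriction of $[\xi]$ to $\Sigma$. If $[\xi]=0$, the leading term vanishes. Then $\xi$ decays at every rate below $4$, so it lies in $L^2$, and it vanishes because $H^3_c(M)=0$. Thus $\cK$ injects into $H^3(M)=\mathbb R$.

{\bf Integrability.} The link fibres over the zero section with totally geodesic fibres. Write $g_\Sigma=g_V+g_H$ for its vertical and horizontal parts. The rescalings of $g_0$ are isometric to
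\[
\tilde g_\theta=\frac{dr^2}{1-(1+\theta)r^{-\nu}}+r^2\big(1-(1+\theta)r^{-\nu}\big)g_V+r^2g_H,\qquad\tilde g_0=g_0;
\]
see \citet{bs} and \citet{gpp}. After reparametrizing $r$ on a bounded set, they form a smooth family on $M$. We have $\tilde g_\theta=g_0+\theta\psi+O(\theta^2)$, with $\psi\in C^\infty_\nu$ and remainder in $C^\infty_{2\nu}$.

For small $Z\in C^\infty_{\nu-1}$, the harmonic map equation for $\exp Z:(M,\tilde g_\theta)\to(M,g_0)$ has the form $\Delta Z=\theta\,\mathfrak b_0\psi+q(\theta,Z)$. The term $q$ is at least quadratic and lies in $C^\infty_{2\nu+1}\subset C^\infty_5$. By (\ref{eq:iso}), the implicit function theorem in weighted H\"older spaces and elliptic regularity, there is a smooth family of solutions $Z_\theta$. Moreover, $Z_\theta-\theta Z_0'$ is smooth with values in $C^\infty_3$, again by (\ref{eq:iso}). The push-forward of $\tilde g_\theta$ by the diffeomorphism $\exp Z_\theta$ is Ricci-flat and has $W=0$. It equals
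\[
g_0+\theta\phi+N(\theta),\qquad\phi=\psi-\cL_{Z_0'}g_0\in\cJ_\nu,
\]
where $N$ is smooth with values in $C^\infty_4$ and vanishes to second order.

The tensor $g_V/\operatorname{rank}g_V-g_H/\operatorname{rank}g_H$ is transverse traceless on $\Sigma$. Pairing with it over a level set of $r$ annihilates every Lie derivative of $g_C$. It does not annihilate the leading term $r^{-\nu}(dr^2-r^2g_V)$ of $\psi$. So the average of $|\phi|$ over distant level sets is comparable to $r^{-\nu}$. In particular, $\cK=\mathbb R\phi$, and $g_0$ is integrable of order $4$.

{\bf The exponent.} For $q<7/2$, we have $\ker_{L^q}L\subset\cK$, because $a\le2$. Also $\phi\in L^q$ exactly when $q>7/\nu$. If $\nu=3$, the kernels in $L^q$ and $L^{q'}$ are both zero for $2\le q\le7/3$, and they differ for larger $q$. If $\nu=4$, they agree exactly when $q'>7/4$, that is, when $q<7/3$. In both cases, $p_*=7/3$. \qed

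\end{document}
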